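# The limit of rank-based estimation of spatial tail dependence on dense networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown–Resnick tail dependence models are often fitted to the $k$ highest ranks at each of a number of stations. The best attainable accuracy is determined as the stations fill a fixed region. The optimal asymptotic covariance matrix converges to a matrix of rank one: the variances for smoothness and anisotropy vanish, but the variance for the range does not. Its limit is identified, and is shown to be the local asymptotic minimax bound even if the $k$ highest ranks are known at every point of the region. With known margins the limit is zero. Up to constants depending only on the smoothness, the bound is the reciprocal of the extremal coefficient of the region, and bivariate margins suffice to attain this order.

**Keywords:** Brown–Resnick process; infill asymptotics; local asymptotic minimax; ranks; stable tail dependence function

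## 1 Introduction

Spatial extremes are recorded at finitely many stations, whose marginal distributions are unknown and differ from one another. Replacing the data by their ranks removes these distributions from the problem. Einmahl, Kiriliouk, Krajina and Segers (2016) fit parametric tail dependence models to the highest ranks at pairs of stations, with a weight matrix that minimizes the asymptotic variance. For the Brown–Resnick model they find that the range $\rho$ is estimated less well than the smoothness $\alpha$ and the anisotropy, and they suspect that the model itself is the cause. They also report that additional stations can make up for a short record.

For a fixed number of stations, rank-based estimators are also studied in Einmahl et al. (2012, 2018) and Lalancette et al. (2021). Bücher et al. (2026) obtain expansions in growing dimension. These results describe particular estimators. In fixed dimension, using ranks can even be better than using the true margins (Bücher, 2014). Information bounds for rank-based inference in finite-dimensional Gaussian copula models are given in Hoff et al. (2014) and Segers et al. (2014).

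Dense observation of a Brown–Resnick process is considered in Robert (2020) and Chenavier and Robert (2025), with known margins. The latter paper shows, for known $\alpha<1$, that the scale of the variogram, and hence $\rho$, can be estimated consistently from one realization. For Gaussian fields, the division into parameters that can and cannot be learned from a bounded region is classical (Zhang, 2004). Chan and Wood (2004) estimate the smoothness of such a field under an unknown transformation.

We ask how far stations can replace years when only ranks are used. What becomes of the optimal asymptotic covariance matrix as the network fills a region $\mathcal S$, and can any other use of the highest ranks do better?

We show that the asymptotic variances for smoothness and anisotropy tend to zero, whereas that for $\log\rho$ decreases to
$$\frac{4}{\alpha^2 I(\mathcal S)}>0,$$
with $I(\mathcal S)$ given in (3.1). No estimator based on the $k$ highest ranks improves on this constant, however the number of stations grows with the sample size. With known margins the variance tends to zero, so the cost of using ranks is unbounded. Moreover, $I(\mathcal S)$ is comparable to the extremal coefficient of $\mathcal S$, uniformly over all regions.

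The reason is that ranks cannot distinguish a change of range from a change of marginal tail index. In finite dimensions, the identity behind this is the stability of Hüsler–Reiss Pareto laws under power and scale transformations (Ho and Dombry, 2019). Our main task is to show that this is the only obstruction. We do so by determining all influence functions that can be formed from ranks on dense networks.

Section 2 recalls the model and the estimators. Section 3 contains the description of the influence functions, the limiting covariance matrices and the minimax theorem. Section 4 relates the bound to the size of the region and discusses its scope. All proofs are in Appendix A.

## 2 Background

### 2.1 The Brown–Resnick model

Let $\mathcal S\subset\mathbb R^2$ be non-empty, compact and equal to the closure of its interior. Consider the semi-variogram
$$\gamma(h)=\gamma_\theta(h)=\rho^{-\alpha}(h^TAh)^{\alpha/2},$$
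where $\rho>0$, $0<\alpha<2$, and $A$ is symmetric and positive definite with $\det A=1$. The parameter is $\theta=(\log\rho,\alpha,A_{11},A_{12})$, and $e_1=(1,0,0,0)^T$. Unless indicated otherwise, quantities are evaluated at the true value $\theta_0$.

Let $W$ be a continuous centred Gaussian field with $\operatorname{Var}\{W(s)-W(t)\}=2\gamma(s-t)$, and put $W_t=W-W(t)$. The exponent measure $\nu=\nu_\theta$ on the continuous functions $y:\mathcal S\to\mathbb R$ is given by
$$\nu(g)=\int g\,d\nu=\int_{\mathbb R}\mathbb E\big[g\big(r+W_t-\gamma(\cdot-t)\big)\big]\,e^{-r}\,dr. \tag{2.1}$$
It does not depend on $t\in\mathcal S$. The pointwise maximum of a Poisson process with intensity $\nu$ is the Brown–Resnick process with Gumbel margins (Kabluchko et al., 2009). By *anchoring at $t$* we mean using $r=y(t)$ and $W_t$ as independent coordinates of $y$. Since $\alpha<2$, the restriction of $y$ to a finite set has a positive $\nu$-density, which is smooth in $\theta$ and in the distinct sites.

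Put $\mathcal E=\{y:\sup_{\mathcal S}y>0\}$ and $m_t=\sup_{\mathcal S}\{W_t-\gamma(\cdot-t)\}$. Suprema of $|W_t|$ over compact sets have Gaussian tails. The extremal coefficient of the region is
$$\vartheta(\mathcal S)=\nu(\mathcal E)=\mathbb E[e^{m_t}]\in[1,\infty).$$
Let $Y$ have law $\nu(\cdot\cap\mathcal E)/\vartheta(\mathcal S)$. This is the generalized Pareto process on the logarithmic scale: $\sup Y$ is standard exponential and independent of $Y-\sup Y$ (Ferreira and de Haan, 2014).

For finite $D\subset\mathcal S$ and $x\in(0,\infty)^D$, let $\iota_x(y)$ be the indicator that $y(s)>-\log x_s$ for some $s\in D$. The stable tail dependence function is $\ell(x;\theta)=\nu_\theta(\iota_x)$. Its partial derivatives in $x$ are
$$\dot\ell_s(x)=\nu\big(y(t)\le-\log x_t\text{ for all }t\in D\setminus\{s\}\ \big|\ y(s)=-\log x_s\big). \tag{2.2}$$

### 2.2 Rank-based M-estimators

Let $X_1,\dots,X_n$ be independent copies of a process on $\mathcal S$ with continuous margins $F_s$. Put $R_i(s)=\#\{j:X_j(s)\le X_i(s)\}$ and
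$$\widehat\ell(x)=\frac1k\sum_{i=1}^n\mathbf 1\{R_i(s)>n+\tfrac12-kx_s\text{ for some }s\in D\},\qquad x\in(0,1]^D.$$
We make the usual assumptions, for some $\kappa>0$.

- **(C1)** For each finite $D$, uniformly in $x\in(0,1]^D$ as $z\downarrow0$,
$$z^{-1}\,\mathbb P[1-F_s(X_1(s))\le zx_s\text{ for some }s\in D]=\ell(x;\theta_0)+O(z^\kappa).$$
- **(C2)** $k\to\infty$ and $k=o(n^{2\kappa/(1+2\kappa)})$.

The Brown–Resnick process itself satisfies (C1) with $\kappa=1$. Put $Y_{ni}(s)=-\log[(n/k)\{1-F_s(X_i(s))\}]$ and
$$b_x(y)=\iota_x(y)-\sum_{s\in D}\dot\ell_s(x)\,\mathbf 1\{y(s)>-\log x_s\}.$$
Then, uniformly in $x\in(0,1]^D$,
$$\sqrt k\{\widehat\ell(x)-\ell(x)\}=\frac1{\sqrt k}\sum_{i=1}^n\{b_x(Y_{ni})-\mathbb E\,b_x(Y_{ni})\}+o_{\mathbb P}(1), \tag{2.3}$$
and the limit is a centred Gaussian process with covariance $\nu(b_xb_{x'})$. See Einmahl et al. (2012, Theorem 4.6) and Bücher et al. (2026, Theorem 2.3).

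Let $\mathcal S_1\subset\mathcal S_2\subset\cdots$ be finite networks whose union is dense in $\mathcal S$. For identifiability, let $\mathcal S_1$ contain points $s,s+h,s+2h,s+h'$ with $h,h'$ linearly independent. Sufficiently fine dyadic grids are an example. On $\mathcal S_N$ we consider three vectors of statistics $\widehat\psi$.

1. *Pairwise:* the integrals of $\widehat\ell$ over $(0,1]^D$, for all two-point sets $D\subset\mathcal S_N$, as in Einmahl et al. (2016).
2. *Full:* the values $\widehat\ell(x)$ for $x\in\{j2^{-N}:1\le j\le2^N\}^D$ and all $D\subset\mathcal S_N$ with $|D|\ge2$. This is a special case of Einmahl et al. (2018).
3. *Known margins:* as in 2, with $k^{-1}\sum_i\iota_x(Y_{ni})$ in place of $\widehat\ell(x)$ and with $|D|\ge1$.

In each case, let $\psi(\theta)$ be the model counterpart of $\widehat\psi$, with derivative $\dot\psi$, and let $\Gamma$ be the asymptotic covariance matrix of $\sqrt k(\widehat\psi-\psi)$. The estimator $\widehat\theta_n$ minimizes a quadratic form in $\widehat\psi-\psi(\theta)$ with estimated weight matrix $\Gamma^{-1}$. For fixed $N$,
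$$\sqrt k(\widehat\theta_n-\theta_0)=M\dot\psi^T\Gamma^{-1}\sqrt k(\widehat\psi-\psi)+o_{\mathbb P}(1)\xrightarrow{d}\mathcal N_4(0,M),\qquad M=(\dot\psi^T\Gamma^{-1}\dot\psi)^{-1}. \tag{2.4}$$
See Einmahl et al. (2016, Corollary 3.3; 2018, Theorem 2.2 and Corollary 2.3), whose regularity conditions are verified in Lemma A.2. We denote the three matrices $M$ by $M_N^{\rm pair}$, $M_N^{\rm full}$ and $M_N^{\rm known}$.

## 3 Dense networks

### 3.1 Influence functions

Let $\mathcal H$ be the space of $g\in L^2(\nu)$ that depend on $y$ only through $y^+=\max(y,0)$, with $\|g\|^2=\nu(g^2)$. Such functions vanish outside $\mathcal E$, because the complement has infinite measure. Let $\mathcal R\subset\mathcal H$ be the closed linear span of all $b_x$, with $D\subset\mathcal S$ finite and $x\in(0,1]^D$. By (2.3), it consists of the influence functions that can be approximated using the highest ranks.

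**Theorem 3.1** (Influence functions of rank statistics).
$$\mathcal R=\{g\in\mathcal H:\ \nu(g)=0\text{ and }\nu(g\,y(s))\text{ does not depend on }s\in\mathcal S\}.$$

Ranks are invariant under an arbitrary increasing transformation at each site. Yet the constraints in Theorem 3.1 express only invariance under adding a constant at each site. The rest of the marginal information returns through the fluctuations of the ranks between nearby stations. For instance, $\mathcal R$ contains $(y(s)-1)\mathbf 1\{y(s)>0\}$, the influence function of the Hill estimator at the single site $s$.

### 3.2 Asymptotic variances and the minimax bound

Let $P$ denote conditional expectation given $y^+$ under the restriction of $\nu$ to $\mathcal E$. Let $\mathcal L$ be the set of functions $L(y)=\sum_{s\in D}p_sy(s)+c$, with $D\subset\mathcal S$ finite, $\sum_sp_s=1$ and $c\in\mathbb R$. The weights $p_s$ may be negative. Define
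$$I(\mathcal S)=\inf_{L\in\mathcal L}\|PL\|^2=\vartheta(\mathcal S)\,\inf_{D,p}\operatorname{Var}\Big(\mathbb E\Big[\sum_{s\in D}p_sY(s)\,\Big|\,Y^+\Big]\Big). \tag{3.1}$$
Without the conditioning, the last infimum would be the problem of kriging the mean of $Y$.

**Theorem 3.2** (Limiting covariance matrices). *There is a constant $I^{\rm pair}(\mathcal S)$ with $5/9\le I^{\rm pair}(\mathcal S)\le I(\mathcal S)<\infty$, not depending on the choice of networks, such that, as $N\to\infty$,*
$$M_N^{\rm full}\to\frac{4}{\alpha^2I(\mathcal S)}\,e_1e_1^T,\qquad M_N^{\rm pair}\to\frac{4}{\alpha^2I^{\rm pair}(\mathcal S)}\,e_1e_1^T,\qquad M_N^{\rm known}\to0.$$

The first limit cannot be improved by any method. Call $T=(T_n)$ an *upper-rank estimator* of $\log\rho$ if $T_n$ is a measurable function of
$$\big(\max\{R_i(s),\,n-k\}:\ 1\le i\le n,\ s\in\mathcal S\big).$$
Let $w\ge0$ be a bounded continuous loss function, non-decreasing in the absolute value of its argument. Let $\mathbb E_\tau$ refer to a sample of Brown–Resnick processes with parameter $\theta_0+\tau e_1/\sqrt k$. The local asymptotic risk is
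$$\mathfrak r(T)=\sup_{\mathcal T\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in\mathcal T}\ \mathbb E_\tau\,w\big(\sqrt k(T_n-\log\rho_0)-\tau\big).$$

**Theorem 3.3** (Local asymptotic minimax risk). *Let $k\to\infty$ and $k=o(n^{2/3})$, and let $Z$ be standard normal. Then*
$$\inf_T\mathfrak r(T)=\mathbb E\,w\Big(\frac{2Z}{\alpha\sqrt{I(\mathcal S)}}\Big),$$
*where the infimum is over all upper-rank estimators. It is approached by the full estimator on $\mathcal S_N$ as $N\to\infty$. The lower bound needs only $k\to\infty$ and $k/n\to0$.*

The lower bound allows $T$ to use the true $\alpha$ and $A$, which the full estimator does not know. In the limit, estimating them costs nothing.

## 4 Efficiency comparisons

**Theorem 4.1** (Information and the size of the region).

(i) *For every $t\in\mathcal S$,*
$$\vartheta(\mathcal S)\le I(\mathcal S)\le\vartheta(\mathcal S)+\mathbb E[m_t^2e^{m_t}].$$

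(ii) *There are constants $0<c_\alpha\le C_\alpha<\infty$, depending only on $\alpha$, such that for all $\mathcal S$, $\rho$ and $A$,*
$$c_\alpha\,\vartheta(\mathcal S)\le I^{\rm pair}(\mathcal S)\le I(\mathcal S)\le C_\alpha\,\vartheta(\mathcal S).$$

About $k\vartheta(\mathcal S)$ observations exceed the marginal $(1-k/n)$-quantile somewhere in the region. By (ii), each such event carries a bounded amount of information about $\rho$, no matter how many stations record it. The proof also shows that, for large squares or discs, $\vartheta(\mathcal S)$ is of the order of the area divided by $\rho^2$. To keep improving the estimate of the range, a network must cover more ground.

If $\mathcal S$ shrinks to a point, (i) gives $I(\mathcal S)\to1$. The bound on the variance of $\log\widehat\rho$ becomes $4/(\alpha^2k)$, which is $(2/\alpha)^2$ times the relative variance of the Hill estimator. For $\alpha=0.4$ and $k=60$, close to the values in the wind study of Einmahl et al. (2016), this is a standard deviation of $0.65$. In this limit the pairwise estimator has efficiency at least $5/9$.

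**Discussion.** The lower bound covers networks of any size. Its attainment is proved with $n\to\infty$ first and $N\to\infty$ afterwards. We give no admissible growth rate for $N$, and the full estimator is a theoretical device. We do not determine whether $I^{\rm pair}<I$, and we do not study finite-sample bias. The Smith model, $\alpha=2$, is excluded because Lemma A.3 requires rough paths.

## Appendix A. Proofs

**Lemma A.1.** *Let $L\in\mathcal L$ and $\eta>-1$, and put $\theta_\eta=\theta_0-(2/\alpha)\log(1+\eta)\,e_1$. There is a continuous function $\beta$ such that the image of $e^{-\eta L}\nu$ under $y\mapsto(1+\eta)y+\beta$ is $\nu_{\theta_\eta}$. Moreover,*
$$\frac{\partial\ell(x;\theta)}{\partial\theta_1}=\frac\alpha2\,\nu(b_xL). \tag{A.1}$$

*Proof.* Anchor at $t$. Then $L=r+\xi+\text{const}$, with $\xi$ linear in $W_t$. Under $e^{-\eta L}\nu$, the coordinates $r$ and $W_t$ remain independent. The first has intensity $Ce^{-(1+\eta)r}$ for some $C>0$. The second is Gaussian with unchanged covariance and mean $-\eta\operatorname{Cov}(\xi,W_t(\cdot))$.

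Multiplication by $1+\eta$ makes the intensity proportional to $e^{-r}$ and changes the semi-variogram to $(1+\eta)^2\gamma=\gamma_{\theta_\eta}$. A deterministic shift corrects the constant and the mean, which gives (2.1) for $\theta_\eta$.

It follows that $\nu(e^{-\eta L}\iota_x)=\ell(x(\eta);\theta_\eta)$, where $x_s(\eta)=\nu(e^{-\eta L}\mathbf 1\{y(s)>-\log x_s\})$. The function $e^{c|L|}$ is integrable over $\mathcal E$ for $c<1$, so we may differentiate at $\eta=0$. This gives (A.1). ∎

Let $\mathcal G^{\rm full}\subset\mathcal H\times\mathbb R^4$ be the closed linear span of the pairs $(b_x,\nabla_\theta\ell(x))$, for finite $D$ and $x\in(0,1]^D$. Let $\mathcal G^{\rm pair}$ be the closed span of their integrals over $(0,1]^D$ with $|D|=2$. Let $\mathcal G^{\rm known}$ be the closed span of the pairs $(\iota_x,\nabla_\theta\ell(x))$. Put $f_0(r)=(1-e^{-r})^+$.

**Lemma A.2.** *In each of the three cases, $\psi$ and $\Gamma$ are smooth in $\theta$, the matrix $\Gamma$ is invertible and bounded in $\theta$, and $\psi$ is a homeomorphism onto its image with $\dot\psi$ of full rank. For $v\in\mathbb R^4$,*
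$$v^TM_Nv\ \downarrow\ \inf\{\|g\|^2:(g,v)\in\mathcal G\},\qquad N\to\infty. \tag{A.2}$$

*Proof.* The matrix $\Gamma$ is the Gram matrix of the influence functions. These are uniformly bounded and vanish outside a set of measure at most $|\mathcal S_N|$. Smoothness follows from that of the density of $y$ on $\mathcal S_N$.

Modulo sums of functions of one coordinate, the influence functions are $-f_0(y(s))f_0(y(t))$ in the pairwise case and $-\prod_{s\in D}\mathbf 1\{y(s)\le-\log x_s\}$ in the full case. Distinct products of either kind, having at least two factors, are linearly independent modulo such sums. The functions $\iota_x=1-\prod_s\mathbf 1\{y(s)\le-\log x_s\}$ are linearly independent too. Since the density is positive, $\Gamma$ is invertible.

Each bivariate $\ell$ is a smooth function of $\gamma(s-t)$ with positive derivative. Further, $\theta$ is a smooth function of the values of $\gamma$ at $h,2h,h'$ and $h'-h$. This proves the claims on $\psi$.

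Let $\mathcal G_N$ be the span of the generators used on $\mathcal S_N$. By the Gauss–Markov theorem,
$$v^TM_Nv=\min\{a^T\Gamma a:\dot\psi^Ta=v\}=\min\{\|g\|^2:(g,v)\in\mathcal G_N\}.$$
The generators are continuous in the sites and in $x$, so the increasing union of the $\mathcal G_N$ is dense in $\mathcal G$. If elements $(g_j,v_j)$ of this union converge to $(g,v)$, add to them elements of $\mathcal G_1$ with second component $v-v_j$ and norm $O(|v-v_j|)$. This proves (A.2). ∎

We need some smooth elements of $\mathcal G^{\rm full}$. Let $\mathcal F$ consist of the functions $f(r)=\int_0^{r^+}f'(u)\,du$ with $f'$ bounded, continuous and integrable on $(0,\infty)$. For a product $G(y)=\prod_{s\in D}f_s(y(s))$ with $f_s\in\mathcal F$, put
$$KG=G-\sum_{s\in D}G_s(y(s)),\qquad G_s(r)=\int_0^{r^+}\nu(\partial_sG\mid y(s)=u)\,du,$$
where $\partial_s$ is the derivative with respect to $y(s)$. Extend $K$ linearly. Then
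$$(KG,\nabla_\theta\nu_\theta(G))\in\mathcal G^{\rm full},\qquad(G,\nabla_\theta\nu_\theta(G))\in\mathcal G^{\rm known}. \tag{A.3}$$

To see this, write $\prod_s\mathbf 1\{y(s)>u_s\}$ as a linear combination of functions $\iota_x$ by inclusion–exclusion. By (2.2), the same combination of the $b_x$ is
$$\prod_s\mathbf 1\{y(s)>u_s\}-\sum_s\nu\big(y(t)>u_t\text{ for all }t\ne s\mid y(s)=u_s\big)\mathbf 1\{y(s)>u_s\}.$$
Integration against $\prod_sf_s'(u_s)\,du$ over $(0,\infty)^D$ gives (A.3). For $|D|=1$, both $KG$ and the gradient vanish. The substitution $x=e^{-u}$ therefore shows that the generator of $\mathcal G^{\rm pair}$ for $\{s,t\}$ is the first pair in (A.3), with $G=\frac12\{f_0(y(s))-f_0(y(t))\}^2$.

**Lemma A.3.** *Let $s$ be an interior point of $\mathcal S$. Let $f=f_0$, or let $f\in\mathcal F$ with $f'\in C_c^\infty(0,\infty)$. Put $\varphi=(f')^2\mathbf 1_{(0,\infty)}$, $U\varphi(r)=\varphi(r)-\int_0^{r^+}\varphi$, and*
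$$q_h(y)=\frac{\{f(y(s+h))-f(y(s))\}^2}{2\gamma_{\theta_0}(h)}.$$
*As $h\to0$, weakly in $\mathcal H$,*
$$q_h\rightharpoonup\varphi(y(s)),\qquad Kq_h\rightharpoonup2\,(U\varphi)(y(s)).$$
*Moreover, $\nabla_\theta\nu_\theta(q_h)=\mu_h\nabla_\theta\log\gamma_\theta(h)$, where $\mu_h\to\mu=\int_0^\infty\varphi(r)e^{-r}dr$.*

*Proof.* Anchor at $s$. Put $a^2=2\gamma(h)\le1$, $Z_h=W_s(s+h)/a$ and $\Delta=aZ_h-a^2/2$, so that $y(s+h)=r+\Delta$. We have $q_h\le C(1+|Z_h|)^2\mathbf 1\{r>-|Z_h|\}$. Since $Z_h$ is standard normal for every $h$, dominated convergence gives $\|q_h-\varphi(r)Z_h^2\|\to0$.

The functions $\varphi(r)(Z_h^2-1)$ have constant norm. Their inner products are a fixed multiple of $\operatorname{Cov}(Z_h,Z_{h'})^2$. For fixed $h'\ne0$,
$$\operatorname{Cov}(Z_h,Z_{h'})=\frac{\gamma(h)+\gamma(h')-\gamma(h'-h)}{2\sqrt{\gamma(h)\gamma(h')}}=O(|h|^{\alpha/2}+|h|^{1-\alpha/2})\to0.$$
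A bounded family that is asymptotically orthogonal to each of its members tends weakly to zero, as in Rényi (1958). This proves the first limit.

By symmetry in the two sites, $Kq_h=q_h-H_a(y(s))-H_a(y(s+h))$, where
$$H_a(r)=-\frac2{a^2}\int_0^{r^+}f'(u)\,\mathbb E[f(u+\Delta)-f(u)]\,du.$$
We claim that $H_a(r)\to H(r)=\int_0^{r^+}\varphi-\varphi(r)/2$, pointwise and boundedly. For smooth $f$, this follows from the uniform expansion
$$\mathbb E[f(u+\Delta)-f(u)]=\tfrac12a^2\{f''(u)-f'(u)\}+O(a^3).$$

For $f=f_0$ and $u>0$, we have $f(u+\Delta)-f(u)=e^{-u}(1-e^{-\Delta})+(e^{-u-\Delta}-1)^+$. Hence, for $r>0$,
$$H_a(r)=\frac{e^{a^2}-1}{a^2}(1-e^{-2r})-2\int_0^{r/a}e^{-az}\,\mathbb E\Big[\frac{(e^{-az-aZ+a^2/2}-1)^+}{a}\Big]dz.$$
The variable inside the expectation is at most $(|Z|+1-z)^+e^{|Z|+1}$ and converges to $(-Z-z)^+$. The subtracted term is thus bounded and tends to $1/2$. So $H_a(r)\to1/2-e^{-2r}=H(r)$, as claimed.

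Each $y(t)$ has density $e^{-r}$, paths are continuous, and $\nu(\mathcal E)<\infty$. Therefore $H_a(y(s))$ and $H_a(y(s+h))$ both converge in norm to $H(y(s))$. Since $\varphi-2H=2U\varphi$, the second limit follows.

Finally, $\nu_\theta(q_h)$ depends on $\theta$ only through $\gamma_\theta(h)$, which gives the form of the gradient. By (A.1) and (A.3), its first coordinate is $-\alpha\mu_h=(\alpha/2)\,\nu(Kq_h\,y(s))$. Integration by parts gives
$$\int_0^\infty r\,U\varphi(r)\,e^{-r}dr=-\mu. \tag{A.4}$$
Hence $\mu_h\to\mu$. ∎

**Proof of Theorem 3.1.** Call the right-hand side $\mathcal R^*$. It is closed, and (A.1) with $L=y(s)+c$ gives $\mathcal R\subset\mathcal R^*$. We prove the converse in three steps.

*Step 1: functions of one site.* Let $\chi\in L^2(e^{-r}dr)$ vanish on $(-\infty,0]$ and satisfy $\int\chi e^{-r}dr=0$. We show that $\chi(y(s))\in\mathcal R$ for all $s\in\mathcal S$. By approximation, assume that $\chi\in C_c^\infty(0,\infty)$ and that $s$ is interior.

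Closed subspaces are weakly closed. Thus Lemma A.3 gives $(U\varphi)(y(s))\in\mathcal R$ when $\varphi$ is the square of a function in $C_c^\infty(0,\infty)$. Every $\varphi\in C_c^\infty(0,\infty)$ is a difference of two such squares. Now $V(r)=e^r\int_0^r\chi(u)e^{-u}du$ belongs to $C_c^\infty(0,\infty)$, and $U(V')=V'-V=\chi$.

*Step 2: the orthogonal complement.* Let $g_0\in\mathcal H$ be orthogonal to $\mathcal R$, and put $\beta(s)=\nu(g_0\mathbf 1\{y(s)>0\})$. For a product $G$, (A.3) and Step 1 give
$$\nu(g_0G)=\sum_s\nu\big(g_0\,G_s(y(s))\big)=\sum_s\beta(s)\int_0^\infty G_s(r)e^{-r}dr=\sum_s\beta(s)\,\nu(\partial_sG).$$

Anchor at $t\in\mathcal S_1$, and let $D\ni t$ be finite. Let $\xi_D$ be the linear combination of the $W_t(s)$, $s\in D$, with $\operatorname{Cov}(\xi_D,W_t(s))=\beta(s)-\beta(t)$ for all $s\in D$. Put $\zeta_D=\beta(t)+\xi_D$. For a product $G$ over a non-empty subset of $D$, integration by parts in $r$ and in the Gaussian variables yields
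$$\nu(G)=\sum_s\nu(\partial_sG),\qquad\nu(\xi_DG)=\sum_s\{\beta(s)-\beta(t)\}\,\nu(\partial_sG).$$

Let $\mathcal H_D\subset\mathcal H$ consist of the functions of $(y^+(s))_{s\in D}$. By the Stone–Weierstrass theorem, these products span a dense subspace of $\mathcal H_D$. Hence
$$\nu(g_0g)=\nu(\zeta_Dg),\qquad g\in\mathcal H_D. \tag{A.5}$$

*Step 3: passage to the limit.* Apply (A.5) to $g=\zeta_D\mathbf 1\{\min_Dy>0\}$, which belongs to $\mathcal H_D$. We obtain $\|g\|\le\|g_0\|$. With $\underline m=\inf_{\mathcal S}\{W_t-\gamma(\cdot-t)\}$, it follows that $\mathbb E[\zeta_D^2e^{\underline m}]\le\|g_0\|^2$. By the Cauchy–Schwarz inequality,
$$(\mathbb E|\zeta_D|)^2\le\|g_0\|^2\,\mathbb E[e^{-\underline m}].$$
As $\zeta_D$ is Gaussian, each of its moments is bounded uniformly in $D$. So is $\nu(\zeta_D^2\mathbf 1_{\mathcal E})=\mathbb E[\zeta_D^2e^{m_t}]$.

Let $g\in\mathcal R^*$. Then $\nu(\zeta_Dg)=0$, because $\zeta_D$ is a constant plus a linear combination of differences $y(s)-y(t)$. By martingale convergence and continuity of paths, there are $g_N\in\mathcal H_{\mathcal S_N}$ with $g_N\to g$. By (A.5),
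$$\nu(g_0g)=\lim_N\nu(g_0g_N)=\lim_N\nu\big(\zeta_{\mathcal S_N}(g_N-g)\big)=0.$$
Thus $g$ is orthogonal to $\mathcal R^\perp$, so $g\in\mathcal R$. ∎

**Proof of Theorem 3.2.** For $g\in\mathcal R$, put $\lambda(g)=\nu(g\,y(s))$. This equals $\nu(g\,PL)$ for every $L\in\mathcal L$. By (A.1), every $(g,v)\in\mathcal G^{\rm full}$ satisfies $v_1=\alpha\lambda(g)/2$.

Take $f=f_0$ in Lemma A.3 and fix $h,h'\ne0$. For small $\varepsilon>0$, homogeneity of $\gamma$ shows that $\mathcal G^{\rm pair}$ contains
$$\Big(\frac{Kq_{\varepsilon h}}{\mu_{\varepsilon h}}-\frac{Kq_{\varepsilon h'}}{\mu_{\varepsilon h'}},\ \nabla_\theta\log\frac{\gamma_\theta(h)}{\gamma_\theta(h')}\Big).$$
The first component tends weakly to zero, and the second does not depend on $\varepsilon$.

The second components span $\{v:v_1=0\}$. Indeed, $h=2h'$ gives the direction of $\alpha$. A tangent direction $\dot A$ annihilated by all of them makes $h^T\dot Ah/h^TAh$ constant in $h$. It is then a multiple of $A$, and $\det A=1$ forces it to vanish. Therefore $(0,v)\in\mathcal G^{\rm pair}\subset\mathcal G^{\rm full}$ whenever $v_1=0$, and
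$$\mathcal G^{\rm full}=\{(g,v):g\in\mathcal R,\ v_1=\alpha\lambda(g)/2\}.$$

By (A.2), $v^TM_N^{\rm full}v\to4v_1^2/(\alpha^2\|\lambda\|^2)$, where $\|\lambda\|$ is the norm of $\lambda$ on $\mathcal R$. This norm is the distance from $PL$ to $\mathcal R^\perp$. By Theorem 3.1, $\mathcal R^\perp$ is the closure of $\{PL-PL':L'\in\mathcal L\}$. Hence $\|\lambda\|^2=I(\mathcal S)$.

The same argument applies to $\mathcal G^{\rm pair}$, with $\mathcal R$ replaced by the closed span $\mathcal R^{\rm pair}$ of the pairwise influence functions. Define $I^{\rm pair}(\mathcal S)$ as the squared norm of $\lambda$ on that subspace. By Lemma A.3 and continuity in $s$, the subspace contains $\chi_0(y(s))$ for every $s\in\mathcal S$, where
$$\chi_0(r)=\tfrac12(3e^{-2r}-1)\,\mathbf 1\{r>0\}.$$
This function has squared norm $1/5$, and $\lambda$ takes the value $-1/3$ on it by (A.4). Hence $I^{\rm pair}(\mathcal S)\ge5/9$.

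For known margins, the argument with $q_h$ in place of $Kq_h$ gives $(0,v)\in\mathcal G^{\rm known}$ whenever $v_1=0$. The one-site generators give $(\varphi(y(s)),0)\in\mathcal G^{\rm known}$. So this space contains
$$\big(\{q_h-\varphi(y(s))\}/\mu_h,\ -\alpha e_1\big),$$
and hence the weak limit $(0,-\alpha e_1)$. By (A.2), $M_N^{\rm known}\to0$. ∎

**Proof of Theorem 3.3.** Fix $L\in\mathcal L$ and $\delta>0$. For $\tau\in\mathbb R$, put $\eta=\exp\{-\alpha\tau/(2\sqrt k)\}-1$. Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes with intensity $(e^\delta k/n)\,e^{-\eta L}\nu$, and let $X_i$ be the pointwise maximum of $\Pi_i$. A constant factor in the intensity amounts to a translation. By Lemma A.1, the ranks of the $X_i$ therefore have the required law under $\theta_0+\tau e_1/\sqrt k$.

*Lower bound.* Consider the experiment in which we observe, for each $i$, the functions $y^+$ with $y\in\Pi_i\cap\mathcal E$. With $p_\eta=P(e^{-\eta L})$, its log-likelihood ratio with respect to $\tau=0$ is
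$$\sum_y\log p_\eta(y)-e^\delta k\int_{\mathcal E}(p_\eta-1)\,d\nu,$$
where the sum is over all observed points. In $L^1(\mathcal E,\nu)$,
$$\log p_\eta=-\eta PL+\tfrac12\eta^2\{P(L^2)-(PL)^2\}+O(|\eta|^3).$$
Indeed, the third derivative is a conditional third cumulant. For $|\eta|\le1/4$ it is bounded by the integrable function $8P(|L|^3e^{|L|/4})P(e^{|L|/4})$.

Expand the integral as well. By the law of large numbers and the central limit theorem for Poisson sums, under $\tau=0$ the log-likelihood ratio is $\tau\Delta_n-\tau^2J/2+o_{\mathbb P}(1)$, where
$$\Delta_n=\frac{\alpha}{2\sqrt k}\Big\{\sum_yPL(y)-e^\delta k\int_{\mathcal E}PL\,d\nu\Big\}\xrightarrow{d}\mathcal N(0,J),\qquad J=\frac{e^\delta\alpha^2}{4}\|PL\|^2.$$
The experiments are thus locally asymptotically normal, and the alternatives are contiguous. By the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), every estimator in these experiments has risk at least $\mathbb E\,w(Z/\sqrt J)$.

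Cover $\mathcal S$ by finitely many compact subsets $C_j$, so small that $\nu(\inf_{C_j}y>0)\ge e^{-\delta/2}$. The number of $i$ for which $\Pi_i$ has a point that is positive on all of $C_j$ is binomial, with mean at least $(1+o(1))e^{\delta/2}k$. So, with probability tending to one, at least $k$ of the $X_i(s)$ are positive at every $s\in\mathcal S$. This holds under $\tau=0$, and by contiguity under each $\tau$.

On this event, the upper ranks are unchanged if each $X_i$ is replaced by the observable $X_i^+$. Since $w$ is bounded, $\mathfrak r(T)\ge\mathbb E\,w(Z/\sqrt J)$ for every upper-rank estimator. Let $\delta\downarrow0$ and let $\|PL\|^2$ decrease to $I(\mathcal S)$.

*Upper bound.* Fix $N$ and work under $\tau=0$. Here $F_s(z)=\exp\{-(k/n)e^{\delta-z}\}$. For fixed $u\ge0$, the event $Y_{ni}(s)>u$ is thus the event $X_i(s)-\delta>u-O(k/n)$.

For large $n$, it follows that $b_x(Y_{ni})$ and $\sum_{y\in\Pi_i}b_x(y-\delta)$ differ only if $\Pi_i$ has at least two points in $\mathcal E$, or a point in a set of $\nu$-measure $O(k/n)$. Their $L^1$ distance is $O(k^2/n^2)$. Since $k^{3/2}/n\to0$ and $\nu(b_x)=0$, (2.3) becomes
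$$\sqrt k\{\widehat\ell(x)-\ell(x)\}=k^{-1/2}\sum_yb_x(y-\delta)+o_{\mathbb P}(1).$$
These sums and $\Delta_n$ are jointly asymptotically normal. By (A.1), their covariance with $\Delta_n$ is
$$\tfrac\alpha2\,e^\delta\nu\big(b_x(\cdot-\delta)L\big)=\tfrac\alpha2\,\nu\big(b_x\,(L+\delta)\big)=\partial\ell(x;\theta)/\partial\theta_1.$$
Le Cam's third lemma and (2.4) give $\sqrt k(\widehat\theta_n-\theta_0)\xrightarrow{d}\mathcal N_4(\tau e_1,M_N^{\rm full})$ under $\tau$. The first coordinate of the full estimator therefore has risk $\mathbb E\,w\big((M_N^{\rm full})_{11}^{1/2}Z\big)$. Apply Theorem 3.2. ∎

In what follows, $C$ and $c$ denote positive constants depending only on $\alpha$.

**Lemma A.4.** *Let $\gamma(h)=|h|^\alpha$. For finitely many points $s$ with $|s|\le\varrho$ and real numbers $a_s$,*
$$\Big(\sum_sa_s|s|^\alpha\Big)^2\le C\varrho^\alpha\operatorname{Var}\Big(\sum_sa_sW_0(s)\Big).$$

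*Proof.* By self-similarity, take $\varrho=1$. Fix $z$ with $|z|=2$, and let $\omega\in C_c^\infty(\mathbb R^2)$ agree with $|\cdot-z|^\alpha$ on the unit disc. On that disc,
$$|s|^\alpha=\operatorname{Cov}(W_0(s),W_0(z))+\omega(s)-\omega(0).$$
The covariance term is handled by the Cauchy–Schwarz inequality.

For the remainder, put $\Psi(u)=\sum_sa_s(e^{iu^Ts}-1)$. The spectral representation of the fractional Brownian field gives $\operatorname{Var}(\sum_sa_sW_0(s))=c\int|\Psi|^2|u|^{-2-\alpha}du$. By Fourier inversion, $\sum_sa_s\{\omega(s)-\omega(0)\}=\int\widehat\omega\,\Psi\,du$. Since $\int|\widehat\omega|^2|u|^{2+\alpha}du<\infty$, the Cauchy–Schwarz inequality applies again. ∎

**Proof of Theorem 4.1.** (i) Let $g=(\sup y-1)\mathbf 1_{\mathcal E}$. The properties of $Y$ give $\nu(g)=0$ and $\|g\|^2=\nu(g\,y(s))=\vartheta(\mathcal S)$ for all $s$. By Theorem 3.1, $g\in\mathcal R$, so $I(\mathcal S)\ge\lambda(g)^2/\|g\|^2=\vartheta(\mathcal S)$. For the upper bound, take $L=y(t)-1$:
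$$I(\mathcal S)\le\nu(L^2\mathbf 1_{\mathcal E})=\mathbb E\int_{-m_t}^\infty(r-1)^2e^{-r}dr=\mathbb E[(1+m_t^2)e^{m_t}].$$

(ii) After a linear change of coordinates, $\gamma(h)=|h|^\alpha$. We have
$$\nu(y(s)>0,\,y(t)>0)=2\,\mathbb P\big[Z>\sqrt{\gamma(s-t)/2}\big]\le e^{-\gamma(s-t)/4}.$$
Let $D_*$ be a maximal $\varrho_0$-separated subset of $\mathcal S$. Choose $\varrho_0\ge1$, depending only on $\alpha$, so large that the sum of these bounds over $s\in D_*\setminus\{t\}$ is at most one for every $t\in D_*$.

Bonferroni's inequality gives $\vartheta(\mathcal S)\ge|D_*|/2$. The discs of radius $\varrho_0$ around $D_*$ cover $\mathcal S$, so $\vartheta(\mathcal S)\le C|D_*|$. The function $g=\sum_{t\in D_*}\chi_0(y(t))\in\mathcal R^{\rm pair}$ has $\lambda(g)=-|D_*|/3$ and $\|g\|^2\le2|D_*|$. Hence $I^{\rm pair}(\mathcal S)\ge|D_*|/18$.

It remains to prove that $|\lambda(g)|\le C|D_*|^{1/2}\|g\|$ for every finite linear combination $g$ of the $b_x$. Choose a finite $D\supset D_*$ with $g\in\mathcal H_D$.

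*Choice of $L$.* The form $\sum_{s,t\in D}p_sp_t\gamma(s-t)$ is strictly concave on the hyperplane $\sum_sp_s=1$. At its maximum, $\sum_sp_s\gamma(s-t)$ takes the same value $c_D$ for all $t\in D$. Put $L=\sum_sp_sy(s)+c_D$. Anchoring at any $t\in D$ gives $L=r+\xi$, where $\xi=\sum_sp_sW_t(s)$ satisfies
$$\operatorname{Cov}(\xi,W_t(s))=\gamma(s-t),\qquad s\in D. \tag{A.6}$$

*Localization.* For $t\in D_*$, let $\mathcal E_t$ be the event that $y$ is positive at some point of $D$ within distance $\varrho_0$ of $t$. Write $g=\sum_{t\in D_*}g_t$, where the $g_t\in\mathcal H_D$ have disjoint supports and $g_t$ vanishes outside $\mathcal E_t$. Since $\lambda(g)=\nu(gL)$, it suffices to show that
$$|\nu(g_tL)|\le C\|g_t\|. \tag{A.7}$$

Fix $t\in D_*$ and anchor there. For $j\ge0$, put $\varrho_j=2^j\varrho_0$, $D_j=\{s\in D:|s-t|\le\varrho_j\}$ and $\xi_j=\mathbb E[\xi\mid W_t(s),\,s\in D_j]$. Since $\operatorname{Var}\xi_j=\operatorname{Cov}(\xi,\xi_j)$, (A.6) and Lemma A.4 give $\operatorname{Var}\xi_j\le C\varrho_j^\alpha$. With $\zeta_j=\xi_{j+1}-\xi_j$, we have the finite decomposition
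$$L=(r+\xi_0)+\sum_{j\ge0}\zeta_j.$$

Let $m=\max_{D_0}\{W_t-\gamma(\cdot-t)\}$. Then $\nu(\mathcal E_t)=\mathbb E[e^m]\le C$, and
$$\nu\big((r+\xi_0)^2\mathbf 1_{\mathcal E_t}\big)=\mathbb E\big[e^m\{1+(1-m+\xi_0)^2\}\big]\le C.$$
So the term $r+\xi_0$ contributes at most $C\|g_t\|$ to (A.7).

*Distant exceedances.* Let $\mathcal A_j=\{y\le0\text{ on }D\setminus D_j\}$ and $\pi_j=\nu(\mathcal E_t\setminus\mathcal A_j)$. Then $\pi_j=\mathbb E[\min(e^m,e^{m_j'})]$, where $m_j'$ is the maximum of $W_t-\gamma(\cdot-t)$ over $D\setminus D_j$. Summing over dyadic annuli and using self-similarity,
$$\mathbb P[m_j'>-\varrho_j^\alpha/2]\le\sum_{i\ge j}\mathbb P\Big[\sup_{|s|\le2}W_0(s)>\varrho_i^{\alpha/2}/2\Big]\le Ce^{-c\varrho_j^\alpha}.$$
By the Cauchy–Schwarz inequality,
$$\pi_j\le e^{-\varrho_j^\alpha/2}+\mathbb E\big[e^m\mathbf 1\{m_j'>-\varrho_j^\alpha/2\}\big]\le Ce^{-c\varrho_j^\alpha}.$$

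*The terms $\zeta_j$.* Let $\mathcal B_j$ be the $\sigma$-field generated by $y$ on $D_j$. It contains $\mathcal E_t$. The variable $\zeta_j$ is independent of $\mathcal B_j$ and is centred Gaussian, with standard deviation $\sigma_j\le C\varrho_j^{\alpha/2}$. By Hölder's inequality,
$$|\nu(g_t\zeta_j\mathbf 1_{\mathcal A_j^c})|\le C\sigma_j\pi_j^{1/4}\|g_t\|.$$

On $\mathcal A_j$, the coordinates of $y^+$ in $D\setminus D_j$ vanish. There $g_t$ agrees with a $\mathcal B_j$-measurable function $\tilde g$ supported in $\mathcal E_t$. Put $Q=\nu(\mathcal A_j\mid\mathcal B_j)$. Since $\zeta_j$ has conditional mean zero, Hölder's inequality applied to $\mathcal A_j$ and to its complement gives
$$|\nu(\zeta_j\mathbf 1_{\mathcal A_j}\mid\mathcal B_j)|\le C\sigma_j\min(Q,1-Q)^{3/4}\le C\sigma_j\,Q^{1/2}(1-Q)^{1/4}.$$
We have $\nu(\tilde g^2Q)\le\|g_t\|^2$ and $\nu((1-Q)^{1/2}\mathbf 1_{\mathcal E_t})\le C\pi_j^{1/2}$. Consequently,
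$$|\nu(g_t\zeta_j\mathbf 1_{\mathcal A_j})|\le C\sigma_j\pi_j^{1/4}\|g_t\|.$$
Since $\sum_j\sigma_j\pi_j^{1/4}\le C$, (A.7) follows. Thus $I(\mathcal S)\le C|D_*|\le2C\vartheta(\mathcal S)$. ∎
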